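\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MoneX}{\mathcal{M}_1(\X)}
\newcommand{\D}{\,\mathrm{d}}
\newcommand{\TOL}{\mathrm{TOL}}
\newcommand{\Reg}{\mathrm{Reg}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\kl}{kl}
\DeclareMathOperator{\osc}{osc}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{asu}[thm]{Standing Assumption}
\newtheorem{opt}[thm]{Optimisation Problem}
\newtheorem{algo}{Algorithm}

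\title{Joint Calibration of Radius and Regularisation\\ in Sinkhorn Robust $Q$-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sinkhorn robust $Q$-learning depends on a radius $\varepsilon$ and a regularisation parameter $\delta$. At training time it is not known for which pairs the ambiguity set contains the real dynamics. We give an algorithm that calibrates both parameters along a single trajectory of the real system. Over $T$ steps in a compact subset of $\R^d$, it earns the robust value of every admissible pair whose balls contain the real transitions, with regret of order
\[
\min\{d^{1/5}T^{3/5},\,T^{2/3}\}
\]
up to logarithms. The real dynamics need not be smooth, mixing or Markovian. We assume finitely many actions, a fixed discount factor and exact access to the reference model; critics with Bellman residual $\TOL$ add $2T\cdot\TOL$ to the regret. Admissible pairs have a bounded radius that exceeds the feasibility threshold by a fixed margin, and $\delta\in\{0\}\cup[\delta_0,1]$, where $\delta_0$ enters only logarithmically. When the margin and $\delta_0$ are small enough and the number of actions may grow with $T$, we prove a lower bound of the same order in both $d$ and $T$. The main tool is a decomposition of a Sinkhorn Bellman target into targets for two other values of $\delta$, with an error that is uniform over all reference measures and priors.
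\end{abstract}

\section{Introduction}\label{sec:intro}

A reinforcement learning agent is usually trained in one environment, such as a fitted simulator, and used in another. Distributionally robust Markov decision processes (MDPs) account for the difference by surrounding each simulated transition law with an ambiguity set. The robust value is then a lower bound on what the agent earns in reality, provided that the sets contain the real transition laws. Sets that are too small guarantee nothing, and sets that are too large give away reward.

\citet{lu2025} made this approach practical for continuous state spaces. They use balls in the Sinkhorn distance, dualise the Bellman operator, and train a neural network on the resulting targets. A Sinkhorn ball has two parameters, a radius $\varepsilon$ and a regularisation level $\delta$. In their experiments this pair affects performance more than any other design decision, and it is tuned empirically. They pose its principled selection as an open problem and point out that the two parameters must be chosen jointly.

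The joint problem differs in kind from the choice of a radius. For fixed $\delta$ the balls are nested, so evidence that one ball is too small also counts against all smaller ones. Balls with different $\delta$ weigh transport cost and entropy differently, and in general neither contains the other. Moreover, the agent sees one real transition at a time, possibly never twice from the same state, so it cannot simply measure the distance between the simulator and reality.

In this paper we formulate joint calibration as an online problem and determine its minimax regret up to logarithmic factors. The agent trains critics for a grid of pairs in the simulator. It then acts in the real system and uses its Bellman residuals to decide which critic to follow. It competes with the guarantee of an oracle that is told which pairs cover the real dynamics.

\subsection{Contributions}

All results concern compact state spaces in $\R^d$, finite action sets, a known reference model, and the admissible pairs of Definition~\ref{def:admissible}. Write
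\begin{equation}\label{eq:rate}
R(d,T):=\min\{d^{1/5}T^{3/5},\,T^{2/3}\}.
\end{equation}
\begin{enumerate}
\item We give a calibration algorithm with regret of order $R(d,T)$, up to logarithms and a term for the training error of the critics (Theorem~\ref{thm:upper}). The constant depends only on the discount factor and the feasibility margin. It does not depend on the number of actions, the prior, or any regularity of the real dynamics.
\item We prove a lower bound of order $R(d,T)$ for all $d$ and $T$, when the margin and $\delta_0$ are small enough and the number of actions may grow with $T$ (Theorem~\ref{thm:lower}). Thus the rate $\sqrt T$, which is available when $\delta$ is given, cannot be attained in the joint problem. On the other hand, dimension costs only a factor $d^{1/5}$, and never more than $T^{1/15}$.
\item We show that a robust target for one value of $\delta$ splits into two bounded targets for a smaller and a larger value within a factor two of each other (Proposition~\ref{prop:split}). The loss is quadratic in the relative spacing and linear in $d$, for every reference measure and every prior. The splitting is explicit and needs one additional half-step of Sinkhorn's iteration.
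\end{enumerate}

\subsection{Related Literature}

Robust dynamic programming goes back to \citet{iyengar2005} and \citet{nilim2005}, and \citet{neufeld2023} treat general state spaces. The duality for Sinkhorn balls is due to \citet{wang2021}. It is used for deep reinforcement learning by \citet{lu2025} and for market making by \citet{chen2026}. Both algorithms take the two parameters as inputs.

One line of work chooses the radius from sampling theory; see \citet{esfahani2018}, \citet{bkm2019} and, for regularised models, \citet{azizian2023}. There the reference measure is the empirical distribution of a sample from the truth. Here the simulator may be wrong in an arbitrary way.

Another line studies online learning against a maximin value \citep{lim2013,tian2021,kosoy2024}. The closest work is \citet{appel2025}. They consider a class of set-valued models, several of which may be true, and compete with the best maximin value of a true model. We adopt this criterion, in the discounted form introduced by \citet{liu2020} for ordinary MDPs. The general upper and lower bounds of Appel and Kosoy differ polynomially. Their explicit rates, of order $\sqrt T$, concern robust linear bandits and tabular robust MDPs and do not cover Sinkhorn balls. \citet{engelen2026} select online from a finite portfolio of policies using sampled returns; Section~\ref{sec:returns} shows that this stronger goal is out of reach for the whole family of robust policies.

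Our algorithm combines several known ideas. These are exponential weights \citep{auer2002}, an optimistic value term in the exponent \citep{zhang2022}, the sharing of observations along a graph \citep{mannor2011,alon2015}, and implicit exploration \citep{kocak2014}. In our problem an observation may be informative about a \emph{pair} of models without being informative about either one. The mass of a neighbourhood is therefore replaced by a variant of the half-space depth of \citet{tukey1975}.

The dependence of the entropic transport cost on the regularisation parameter is studied by \citet{conforti2021} and \citet{carlier2023}. The first step of our Lemma~\ref{lem:information} bounds the density of an entropic coupling by a covering number, an idea we take from \citet{stromme2023}.

Section~\ref{sec:setting} states the problem. Section~\ref{sec:algorithm} presents the algorithm and the regret bounds, and Section~\ref{sec:applications} draws consequences. Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the proofs.

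\section{Setting and Preliminaries}\label{sec:setting}

\subsection{Sinkhorn Robust Markov Decision Processes}

We write $\MoneX$ for the Borel probability measures on $\X$, $\KL$ for relative entropy, and $\osc f:=\sup f-\inf f$.

\begin{asu}\label{asu}
The state space $\X\subset\R^d$ is compact with Euclidean diameter at most $1$. The action set $A$ is finite, the reward $r:\X\times A\times\X\to[0,1]$ is continuous, and $\gamma\in(0,1)$. The reference kernel $\widehat\PP:\X\times A\to\MoneX$ is continuous for the Wasserstein-1 distance. The prior $\nu\in\MoneX$ is arbitrary.
\end{asu}

\begin{defn}[Sinkhorn ball]
For $\delta>0$ and $\mu,\PP\in\MoneX$, let
\[
W_\delta(\mu,\PP):=\inf_{\pi}\Big\{\int\|z-y\|\,\pi(\mathrm dz,\mathrm dy)+\delta\KL(\pi\,|\,\mu\otimes\nu)\Big\},
\]
where $\pi$ ranges over the couplings of $\mu$ and $\PP$. Let $W_0$ be the Wasserstein-1 distance. For $\theta=(\varepsilon,\delta)$ and continuous $f$, set
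\[
\B_\theta(x,a):=\{\PP\in\MoneX: W_\delta(\widehat\PP(x,a),\PP)\le\varepsilon\},\qquad
\rho_\theta(x,a;f):=\inf_{\PP\in\B_\theta(x,a)}\int f\D\PP .
\]
We write $\rho_\theta(f)$ when $(x,a)$ is clear.
\end{defn}

Both terms in the definition of $W_\delta$ are non-negative, so
\begin{equation}\label{eq:compare}
W_\delta\le\max\{1,\delta/\delta'\}\,W_{\delta'}\qquad\text{for all }\delta,\delta'>0 .
\end{equation}
The feasibility threshold is $\varepsilon_{\min}(\delta):=\sup_{x,a}\inf_\PP W_\delta(\widehat\PP(x,a),\PP)$. It vanishes at $\delta=0$ and is non-decreasing. For $\delta>0$ one has \citep[Remark~2.6]{lu2025}
\begin{equation}\label{eq:epsmin}
\inf_\PP W_\delta(\mu,\PP)=-\delta\int\log\Big(\int e^{-\|z-y\|/\delta}\,\nu(\mathrm dy)\Big)\mu(\mathrm dz).
\end{equation}

\begin{defn}[Admissible pairs]\label{def:admissible}
Fix $\kappa,\delta_0\in(0,1]$. A pair $(\varepsilon,\delta)$ is \emph{admissible} if
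\[
\delta\in\{0\}\cup[\delta_0,1]\qquad\text{and}\qquad\varepsilon_{\min}(\delta)+\kappa\le\varepsilon\le1 .
\]
Throughout, $H:=1/(1-\gamma)$ and $G:=2H/\kappa$.
\end{defn}

The margin $\kappa$ is a uniform version of the feasibility condition $\overline\varepsilon\ge0$ of \citet{lu2025}. We do not require the reference measure to belong to its own ball.

\subsection{Duality and the Bellman Equation}

We use the following known duality. See \citet[Theorem~I]{wang2021} for $\delta>0$, and \citet{bm2019} or \citet{gao2023} for $\delta=0$.

\begin{prop}\label{prop:dual}
Let $f$ be continuous and let $\theta=(\varepsilon,\delta)$ satisfy $\varepsilon>\varepsilon_{\min}(\delta)$. For $\lambda>0$, set
\[
\varphi_\lambda(z):=
\begin{cases}
-\delta\log\displaystyle\int\exp\Big(-\frac{f(y)/\lambda+\|z-y\|}{\delta}\Big)\nu(\mathrm dy),&\delta>0,\\[2mm]
\min_{y\in\X}\{f(y)/\lambda+\|z-y\|\},&\delta=0 .
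\end{cases}
\]
Then, with $\mu=\widehat\PP(x,a)$,
\begin{equation}\label{eq:dual}
\rho_\theta(x,a;f)=\sup_{\lambda>0}\ \lambda\Big(\int\varphi_\lambda\D\mu-\varepsilon\Big).
\end{equation}
\end{prop}

For admissible $\theta$, the robust Bellman operator is
\[
(\HH_\theta Q)(x,a):=\rho_\theta\Big(x,a;\ r(x,a,\cdot)+\gamma\max_{b\in A}Q(\cdot,b)\Big).
\]
By Lemma~\ref{lem:basic}, it is a $\gamma$-contraction on the continuous functions $\X\times A\to[0,H]$. We denote its fixed point by $Q^*_\theta$ and call $V_\theta^*:=\max_aQ^*_\theta(\cdot,a)$ the robust value.

\subsection{Optimisation Problem}

The agent knows the \emph{model} $(\X,A,r,\gamma,\widehat\PP,\nu)$ and can evaluate integrals under $\widehat\PP$ and $\nu$ exactly. It acts for $T$ steps, without resets, in an unknown \emph{environment}. An environment consists of an initial state $X_0$ and, for each $t$, a kernel that gives the law $\PP_t$ of $X_{t+1}$ as a function of the history $(X_0,a_0,\dots,X_t,a_t)$.

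\begin{defn}[Valid pairs and regret]
An admissible pair $\theta$ is \emph{valid} for an environment if $\PP_t\in\B_\theta(X_t,a_t)$ for all $t$ and all histories. The regret against $\theta$ is
\[
\Reg_T(\theta):=\E\sum_{t=0}^{T-1}\Big[(1-\gamma)V^*_\theta(X_t)-r(X_t,a_t,X_{t+1})\Big].
\]
\end{defn}

An oracle that knows a valid $\theta$ can act greedily for $Q^*_\theta$. Then $\E[r(X_t,a_t,X_{t+1})+\gamma V^*_\theta(X_{t+1})]\ge\E V^*_\theta(X_t)$, and summing gives $\Reg_T(\theta)\le H$. The benchmark is therefore the reward that a correctly specified robust agent is guaranteed. By Lemma~\ref{lem:basic}(iii), it varies with the state by at most $(1-\gamma)(1+1/\kappa)$ per step.

\begin{opt}
Find an agent for which $\Reg_T(\theta)$ is small in every environment, simultaneously for all pairs $\theta$ that are valid for it.
\end{opt}

\section{The Calibration Algorithm}\label{sec:algorithm}

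Suppose that the agent follows the critic for $\theta$ and that its Bellman residuals are negative on average. This is evidence against $\theta$. We first describe which other pairs the same evidence bears on.

\subsection{Splitting the Robust Bellman Target}

Divide the admissible pairs into \emph{blocks}. One block consists of the pairs with $\delta=0$. For each $b=2^k\delta_0\le1$, $k=0,1,\dots$, another consists of the pairs with $\delta\in[b,2b)$. There are $J:=2+\lfloor\log_2(1/\delta_0)\rfloor$ blocks. On a block with $\delta>0$ we use the coordinates
\begin{equation}\label{eq:coordinates}
s(\theta):=\delta/b\in[1,2),\qquad e(\theta):=\varepsilon+\Gamma s(\theta)^2,\qquad\text{where }\Gamma:=8\big(2+d\log(5/\delta_0)\big).
\end{equation}

\begin{prop}[Splitting]\label{prop:split}
Fix $(x,a)$, a continuous $f:\X\to[0,H]$ and $\Delta>0$. Let $\theta=(\varepsilon,\delta)$, $\theta'=(\varepsilon',\delta')$ and $\theta''=(\varepsilon'',\delta'')$ belong to the same block.
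\begin{itemize}
\item[(i)] If $\varepsilon'\max\{1,\delta/\delta'\}\le\varepsilon+\Delta$, where $0/0:=1$, then $\rho_{\theta'}(f)\ge\rho_\theta(f)-G\Delta$.
\item[(ii)] Let $\delta'<\delta<\delta''$, and write $\delta=w'\delta'+w''\delta''$ with $w'+w''=1$. If
\[
w'e(\theta')+w''e(\theta'')\le e(\theta)+\Delta,
\]
then there are continuous functions $f',f''$, each of oscillation at most $G$, such that
\[
f'+f''=f\qquad\text{and}\qquad\rho_{\theta'}(f')+\rho_{\theta''}(f'')\ge\rho_\theta(f)-G\Delta .
\]
\end{itemize}
\end{prop}

Part (i) is an approximate inclusion of balls. Part (ii) applies when there is no inclusion. It says that a shortfall relative to $\theta$ is, up to $G\Delta$, the sum of a shortfall relative to $\theta'$ and one relative to $\theta''$.

The functions are explicit. Let $\lambda\in(0,H/\kappa]$ attain the supremum in \eqref{eq:dual} up to an error smaller than $\Delta$, and put
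\begin{equation}\label{eq:splitting}
\psi(y):=-\delta\log\int e^{(\varphi_\lambda(z)-\|z-y\|)/\delta}\,\widehat\PP(x,a)(\mathrm dz),\qquad
f':=w'\Big(\frac{\delta'}{\delta}(f+\lambda\psi)-\lambda\psi\Big).
\end{equation}
Define $f''$ in the same way with $w''$ and $\delta''$. To make this measurable in $(x,a)$, we take the first suitable $\lambda$ in a fixed enumeration of the rationals.

\subsection{The Depth of a Pair}

Let $\Theta$ be a finite set of admissible pairs, and fix $\Delta>0$. For $\theta\in\Theta$, let $S^0(\theta)$ be the set of $\theta'\in\Theta$ in the block of $\theta$ that satisfy the condition of Proposition~\ref{prop:split}(i). It contains $\theta$. For a slope $\sigma\in\R$, consider the $\theta'\in\Theta$ in the block of $\theta$ with
\[
e(\theta')\le e(\theta)+\Delta+\sigma\big(s(\theta')-s(\theta)\big).
\]
Let $S^-(\theta,\sigma)$ consist of those with $s(\theta')<s(\theta)$, and $S^+(\theta,\sigma)$ of those with $s(\theta')>s(\theta)$. If $\delta=0$, both sets are empty by convention. Proposition~\ref{prop:split}(ii) applies to every $(\theta',\theta'')\in S^-(\theta,\sigma)\times S^+(\theta,\sigma)$.

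\begin{defn}[Depth]
For a probability vector $p$ on $\Theta$ with positive entries, let
\[
D_p(\theta):=\max\Big\{p(S^0(\theta)),\ \max_{\sigma\in\R}\min\big\{p(S^-(\theta,\sigma)),\,p(S^+(\theta,\sigma))\big\}\Big\}.
\]
\end{defn}

The depth measures the mass over which an observation made under $\theta$ can be spread. The next result shows that pairs of small depth are rare, however fine $\Theta$ is.

\begin{prop}\label{prop:depth}
Let
\begin{equation}\label{eq:K}
K:=J\Big(2+\min\Big\{\frac1\Delta,\ \sqrt{\frac{1+2\Gamma}{\Delta}}\Big\}\Big).
\end{equation}
Then, for every such $p$ and every $\iota>0$,
\[
\sum_{\theta\in\Theta}\frac{p(\theta)}{D_p(\theta)+\iota}\le1+6K\log(1+1/\iota).
\]
\end{prop}

\subsection{The Algorithm}

Given $p$, $\theta$, $(x,a)$ and $f$, we define \emph{scores} $h:\Theta\times\X\to\R$. If $D_p(\theta)=p(S^0(\theta))$, set
\begin{equation}\label{eq:score1}
h(\theta',y):=\frac{f(y)-\rho_{\theta'}(f)}{p(S^0(\theta))}\qquad\text{for }\theta'\in S^0(\theta).
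\end{equation}
Otherwise, take a slope $\sigma$ that attains the depth and write $S^\pm=S^\pm(\theta,\sigma)$. With $f',f''$ denoting the functions \eqref{eq:splitting} for the pair $(\theta',\theta'')$, set
\begin{equation}\label{eq:score2}
\begin{aligned}
h(\theta',y)&:=\sum_{\theta''\in S^+}p(\theta'')\,\frac{f'(y)-\rho_{\theta'}(f')}{p(S^-)\,p(S^+)}&&\text{for }\theta'\in S^-,\\
h(\theta'',y)&:=\sum_{\theta'\in S^-}p(\theta')\,\frac{f''(y)-\rho_{\theta''}(f'')}{p(S^-)\,p(S^+)}&&\text{for }\theta''\in S^+.
\end{aligned}
\end{equation}
All remaining scores are zero. Ties are broken in a fixed order throughout.

From now on, $\Theta$ is the set of admissible pairs with $T\varepsilon\in\mathbb N$ and with $\delta=0$ or $\delta=\delta_0(1+1/T)^k$ for an integer $k\ge0$. For each $\theta\in\Theta$, the agent holds a continuous critic $Q_\theta:\X\times A\to[0,H]$ with
\begin{equation}\label{eq:tol}
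\|\HH_\theta Q_\theta-Q_\theta\|_\infty\le\TOL .
\end{equation}
This is the training goal of \citet[Optimisation Problem~3.4]{lu2025}, and it involves no real data. The choice $Q_\theta=Q^*_\theta$ gives $\TOL=0$. We write $V_\theta:=\max_aQ_\theta(\cdot,a)$.

\begin{algo}[Joint calibration]\label{algo}
Set $\Delta:=R(d,T)/T$, take $K$ from \eqref{eq:K}, and let
\[
\eta:=\frac1{8G\sqrt{HKT}},\qquad\iota:=8\eta GH .
\]
Let $p_0$ be uniform on $\Theta$ and draw $\theta_0\sim p_0$. For $t=0,\dots,T-1$:
\begin{enumerate}
\item Choose $a_t$ maximising $Q_{\theta_t}(X_t,\cdot)$, and put $f_t:=r(X_t,a_t,\cdot)+\gamma V_{\theta_t}$.
\item Compute $D_t:=D_{p_t}(\theta_t)$ and the scores $h_t$ for $p_t$, $\theta_t$, $(X_t,a_t)$ and $f_t$.
\item Observe $X_{t+1}$. For all $\theta\in\Theta$, set
\[
g_t(\theta):=(1-\gamma)V_\theta(X_t)+\frac{D_t}{D_t+\iota}\,h_t(\theta,X_{t+1}),\qquad
p_{t+1}(\theta)\propto p_t(\theta)\,e^{\eta g_t(\theta)} .
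\]
\item Toss an independent coin. With probability $\gamma$, keep $\theta_{t+1}:=\theta_t$. Otherwise draw $\theta_{t+1}\sim p_{t+1}$.
\end{enumerate}
\end{algo}

The first term of $g_t$ favours pairs that promise a high value. The second penalises pairs whose promises fail, and it has non-negative conditional mean for every valid pair.

\subsection{Regret Bounds}

\begin{thm}[Upper bound]\label{thm:upper}
There is an absolute constant $C$ with the following property. Under Standing Assumption~\ref{asu} and \eqref{eq:tol}, for every $T\ge1$, every environment and every valid admissible pair $\theta$, Algorithm~\ref{algo} satisfies
\[
\Reg_T(\theta)\le\frac{C\log^2(5T/\delta_0)}{\kappa\,(1-\gamma)^{3/2}}\,\min\{d^{1/5}T^{3/5},\,T^{2/3}\}+2T\cdot\TOL .
\]
\end{thm}

The pair $\theta$ need not lie on the grid, and it may be a Wasserstein pair $(\varepsilon,0)$.

\begin{thm}[Lower bound]\label{thm:lower}
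There is an absolute constant $c>0$ with the following property. Let $d,T\ge1$, $\gamma\in(0,1)$,
\[
\kappa\le\frac1{1200}\qquad\text{and}\qquad\delta_0\le\frac1{1200\min\{d,T^{1/3}\}} .
\]
Then there is a model satisfying Standing Assumption~\ref{asu} such that, for every agent, some environment and some valid admissible pair $\theta$ have
\[
\Reg_T(\theta)\ge c\,\min\{d^{1/5}T^{3/5},\,T^{2/3}\}.
\]
The model has a finite state space, and its number of actions is of order $R(d,T)^2/T$. In the environment, the law of the next state depends only on the current action.
\end{thm}

\begin{rem}[Where the exponents come from]\label{rem:exponents}
The proof of Theorem~\ref{thm:upper} balances $\sqrt{KT}$ against $\Delta T$. Up to logarithms, $K$ is $\min\{\sqrt{d/\Delta},1/\Delta\}$, which bounds the number of pairs that have to be examined separately. If $\delta$ is given and only $\varepsilon$ is placed on a grid, the proof of Proposition~\ref{prop:depth} works with $K=1$. The choice $\Delta=1/T$ in \eqref{eq:final} then gives regret $\sqrt T$ up to logarithms. The factor $d$ in the lower bound comes from measures on a binary code. Their entropic coupling changes from nearly deterministic to spread out within a relative window of $\delta$ of order $1/d$.
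\end{rem}

\section{Applications}\label{sec:applications}

\subsection{The Number of Real Transitions Needed}

Take $\kappa=1/1200$ and $\delta_0=1/(1200T)$. For each model, consider the smallest regret that an agent can guarantee over all environments and valid pairs. Let $\Reg^*(d,T)$ be the supremum of this quantity over the models in $\R^d$ that satisfy Standing Assumption~\ref{asu} with a given $\gamma$. The two theorems, with exact critics, yield the following.

\begin{cor}
There are absolute constants $c,C>0$ such that, for all $d\ge1$ and $T\ge2$,
\[
c\,R(d,T)\le\Reg^*(d,T)\le C\,(1-\gamma)^{-3/2}(\log T)^2\,R(d,T).
\]
\end{cor}

For fixed $\gamma$ and up to logarithms, $\min\{\sqrt d\,\alpha^{-5/2},\alpha^{-3}\}$ real transitions are thus necessary and sufficient, in the worst case, to bring the regret per step down to a small level $\alpha$.

\subsection{Ambiguity in a Low-Dimensional Innovation}

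Suppose that $X_{t+1}=F(X_t,a_t,Y_{t+1})$, where $F$ is continuous and the innovation $Y_{t+1}$ is observed. Suppose also that the Sinkhorn ball is placed on the law of the innovation. Our proofs use the geometry only of the space that carries the ball. Theorem~\ref{thm:upper} therefore holds with $f_t$ composed with $F(X_t,a_t,\cdot)$, and with $d$ and the diameter bound referring to the innovation. In the index trading problem of \citet[Section~4.2]{lu2025}, for example, the state has $62$ coordinates and $d=1$.

In that particular problem the actions do not affect the innovation, so past data can also be replayed under other policies. Theorem~\ref{thm:lower} concerns environments that do react to the action.

\subsection{Tuning by Realised Reward}\label{sec:returns}

One might hope to compete with the realised reward of the best robust policy, instead of its guarantee. Without further assumptions this is impossible, even if only the radius varies.

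\begin{prop}\label{prop:returns}
Let $\kappa\le1/2$ and $T\ge1$. There is a model with two states and $2T$ actions with the following property. For every agent, there are an environment and an admissible pair $\theta=(\varepsilon,0)$ such that the greedy policy of $Q^*_\theta$ earns at least $T/8$ more than the agent in expectation over $T$ steps.
\end{prop}

\section{Conclusion}\label{sec:conclusion}

We studied the joint choice of the radius and the regularisation parameter in Sinkhorn robust $Q$-learning as an online problem. For a known reference model, finitely many actions and admissible pairs, the minimax regret is $\min\{d^{1/5}T^{3/5},T^{2/3}\}$ up to logarithms. The algorithm estimates neither the real transition kernel nor its distance from the simulator. It splits the Bellman residuals of the critic in use among other pairs.

Several questions remain open. We have not optimised the dependence on $\kappa$ and $\gamma$. The lower bound uses a growing action set and reference measures that lie outside their own balls, so better rates are not excluded if either feature is ruled out. The critics are taken as given, and we do not prove that a particular training method reaches \eqref{eq:tol}. Finally, we count real transitions only. An implementation would have to approximate the simulator integrals and represent polynomially many critics, for instance by one network with $(\varepsilon,\delta)$ among its inputs.

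\section{Auxiliary Results and Proofs}\label{sec:proofs}

\subsection{Auxiliary results}

\begin{lem}\label{lem:basic}
Let $\theta=(\varepsilon,\delta)$ be admissible and let $f:\X\to[0,H]$ be continuous.
\begin{itemize}
\item[(i)] The supremum in \eqref{eq:dual} may be restricted to $\lambda\in(0,H/\kappa]$. For $u\ge0$, we have $\rho_{(\varepsilon+u,\delta)}(f)\ge\rho_\theta(f)-Hu/\kappa$.
\item[(ii)] $\HH_\theta$ is a $\gamma$-contraction on the continuous functions $\X\times A\to[0,H]$.
\item[(iii)] $\osc V^*_\theta\le1+1/\kappa$.
\end{itemize}
\end{lem}

\begin{proof}
(i) By \eqref{eq:epsmin}, or directly if $\delta=0$,
\begin{equation}\label{eq:dualrange}
-\lambda\varepsilon\le\lambda\Big(\int\varphi_\lambda\D\mu-\varepsilon\Big)\le\max f-\lambda\kappa .
\end{equation}
So the objective is negative for $\lambda>H/\kappa$, whereas its supremum over $(0,H/\kappa]$ is non-negative. Increasing $\varepsilon$ by $u$ lowers the objective by $\lambda u$.

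(ii) Each $\varphi_\lambda$ is $1$-Lipschitz. By (i), $\rho_\theta(x,a;f)$ is therefore $(H/\kappa)$-Lipschitz in $\widehat\PP(x,a)$ for $W_0$. It is also $1$-Lipschitz in $f$ for the supremum norm. The claim follows because $r$ is uniformly continuous and $1+\gamma H=H$.

(iii) Write $V=V_\theta^*$. Let $x$ maximise $V$, and let $a$ be greedy at $x$. Then $\max V\le1+\gamma\rho_\theta(x,a;V)\le1+\rho_\theta(x,a;V)$. By \eqref{eq:dualrange}, a maximising sequence in the dual of $\rho_\theta(x,a;V)$ has $\limsup\lambda\le1/\kappa$. Using the same multipliers at another state $x'$ gives $\rho_\theta(x',a;V)\ge\rho_\theta(x,a;V)-1/\kappa$. Hence $V(x')\ge\gamma\rho_\theta(x',a;V)\ge\max V-1-1/\kappa$.
\end{proof}

The next lemma is the only place where the dimension enters the upper bound.

\begin{lem}\label{lem:information}
Let $\mu,\PP\in\MoneX$ and $\delta\in(0,1]$. Let $q:\X\times\X\to(0,\infty)$ be continuous, with $\int q(z,\cdot)\D\PP=1$ for all $z$ and $\int q(\cdot,y)\D\mu=1$ for all $y$. Assume that $\log q(z,\cdot)$ is $(2/\delta)$-Lipschitz for all $z$. Put
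\[
\pi:=q\cdot(\mu\otimes\PP),\qquad I:=\int\log q\D\pi,\qquad L:=\min\{2/\delta,\ 2+d\log(5/\delta)\}.
\]
Then
\[
\log\int q^u\D\pi\le uI+4L^2u^2\qquad\text{for all }u\in[-1,1].
\]
\end{lem}

\begin{proof}
We first show that $\int q\D\pi\le e^L$. Since $q(z,\cdot)$ has mean one and $\X$ has diameter at most one, $q\le e^{2/\delta}$. Next, partition $\X$ into $N\le(5/\delta)^d$ Borel sets $C_i$ of diameter at most $\delta$. For $y\in C_i$,
\[
1\ge\int_{C_i}q(z,\cdot)\D\PP\ge e^{-2}q(z,y)\,\PP(C_i).
\]
The second marginal of $\pi$ is $\PP$, so each $\X\times C_i$ contributes at most $e^2$ to $\int q\D\pi$. Thus $\int q\D\pi\le e^2N$, which proves the claim. We also have $\int q^{-1}\D\pi=1$. Jensen's inequality now gives $0\le I\le L$.

Suppose that $1/(2L)\le|u|\le1$. By Jensen's inequality, $\log\int q^u\D\pi$ is at most $uL$ if $u>0$, and at most $0$ if $u<0$. In both cases it is at most $uI+|u|L\le uI+2L^2u^2$.

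Suppose that $|u|\le1/(2L)$, and let $\xi:=|\log q|/L$. Since $L\ge2$, Jensen's inequality gives $\int e^\xi\D\pi\le(e^L+1)^{1/L}<3$. We use $e^v\le1+v+v^2e^{|v|}/2$ with $v=u\log q$, together with $\xi^2\le16e^{-2}e^{\xi/2}$. This yields
\[
\int q^u\D\pi\le1+uI+\frac{u^2L^2}2\int\xi^2e^{\xi/2}\D\pi\le1+uI+24e^{-2}L^2u^2 .
\]
Take logarithms and note that $24e^{-2}<4$.
\end{proof}

\begin{lem}\label{lem:scores}
For continuous $f:\X\to[0,H]$, the scores \eqref{eq:score1}--\eqref{eq:score2} satisfy, for all $\theta'\in\Theta$ and $y\in\X$:
\begin{itemize}
\item[(i)] $\int h(\theta',\cdot)\D\PP\ge0$ for all $\PP\in\B_{\theta'}(x,a)$;
\item[(ii)] $\sum_{\theta'}p(\theta')h(\theta',y)\le f(y)-\rho_\theta(f)+G\Delta$;
\item[(iii)] $|h(\theta',y)|\le G/D_p(\theta)$ and $\sum_{\theta'}p(\theta')|h(\theta',y)|\le2G$.
\end{itemize}
\end{lem}

\begin{proof}
Each $h(\theta',\cdot)$ is a non-negative combination of functions $\tilde f-\rho_{\theta'}(\tilde f)$, which proves (i). Each such function is bounded in absolute value by $\osc\tilde f\le G$. Hence $|h|\le G/p(S)$ on each set $S\in\{S^0,S^-,S^+\}$ that is used, which proves (iii). In case \eqref{eq:score1}, the sum in (ii) is an average of $f(y)-\rho_{\theta'}(f)$ over $S^0$. In case \eqref{eq:score2}, it is an average of $f(y)-\rho_{\theta'}(f')-\rho_{\theta''}(f'')$ over $S^-\times S^+$. Proposition~\ref{prop:split} bounds every term.
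\end{proof}

The last lemma reduces the lower bound to a geometric construction. Its proof is the change of measure argument of \citet{auer2002}. We write $\kl(p,p')$ for the relative entropy between Bernoulli laws.

\begin{lem}\label{lem:bandit}
Let $\X$ be finite, let $A=\{1,\dots,n\}$ with $n\ge2$, and let $\widehat\PP(x,j)=\mu_j$ for all $x$. Let $\chi:\X\to\{0,1\}$, let $P_0,P_1\in\MoneX$ be concentrated on $\{\chi=0\}$ and $\{\chi=1\}$ respectively, and set $P_p:=(1-p)P_0+pP_1$. Suppose that $\zeta\in(0,1/8]$, numbers $p_j\in[1/4,7/8]$ and admissible pairs $\theta_j=(\varepsilon_j,\delta_j)$ satisfy, for every $j$:
\begin{itemize}
\item[(i)] $W_{\delta_j}(\mu_j,P_{p_j-\zeta})\le\varepsilon_j$, and $W_{\delta_j}(\mu_i,P_{p_i})\le\varepsilon_j$ for all $i\ne j$;
\item[(ii)] $W_{\delta_j}(\mu_j,\PP)\le\varepsilon_j$ implies $\int\chi\D\PP\le p_j-\zeta$.
\end{itemize}
Take the reward $r(x,j,y):=(1+p_j-\chi(y))/2$. If $T\zeta^2\le n/80$, then for every agent there are an index $j$ and an environment for which $\theta_j$ is valid and $\Reg_T(\theta_j)\ge T\zeta/8$.
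\end{lem}

\begin{proof}
In environment $0$, action $i$ leads to a state with law $P_{p_i}$. Environment $j$ is the same, except that action $j$ leads to $P_{p_j-\zeta}$. All environments have the same initial state. By (i), $\theta_j$ is valid for environment $j$. Nothing in the model depends on the current state, so $V^*_{\theta_j}$ is constant. By (ii),
\[
(1-\gamma)V^*_{\theta_j}=\max_i\rho_{\theta_j}(x,i;r(x,i,\cdot))\ge(1+\zeta)/2 .
\]
In environment $j$, action $j$ has mean reward $(1+\zeta)/2$ and every other action has mean reward $1/2$. If $N_j$ counts the uses of action $j$, then $\Reg_T(\theta_j)\ge\frac\zeta2(T-\E_jN_j)$.

By the chain rule, the relative entropy of the trajectory law in environment $0$ with respect to that in environment $j$ is $\kl(p_j,p_j-\zeta)\,\E_0N_j\le10\zeta^2\E_0N_j$. Pinsker's inequality gives $\E_jN_j\le\E_0N_j+T\sqrt{5\zeta^2\E_0N_j}$. Averaging over $j$, we obtain
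\[
\frac1n\sum_j\E_jN_j\le\frac Tn+T\sqrt{5\zeta^2T/n}\le\frac{3T}4 .\qedhere
\]
\end{proof}

\subsection{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
(i) By \eqref{eq:compare}, $\B_{\theta'}(x,a)\subseteq\B_{(\varepsilon+\Delta,\delta)}(x,a)$. Apply Lemma~\ref{lem:basic}(i).

(ii) Let $\mu=\widehat\PP(x,a)$. The multiplier $\lambda$ used in \eqref{eq:splitting} exists by Lemma~\ref{lem:basic}(i). Write $\varphi=\varphi_\lambda$ and $F=f/\lambda$, and define
\[
\PP^*(\mathrm dy):=e^{-(F(y)+\psi(y))/\delta}\,\nu(\mathrm dy),\qquad q(z,y):=e^{(\varphi(z)+\psi(y)-\|z-y\|)/\delta}.
\]
The definition of $\varphi$ gives $\int q(z,\cdot)\D\PP^*=1$, and that of $\psi$ gives $\int q(\cdot,y)\D\mu=1$. By Fubini's theorem, $\PP^*$ is a probability measure. Since $\psi$ is $1$-Lipschitz, Lemma~\ref{lem:information} applies to $\mu$, $\PP^*$ and $q$.

Let $F':=(\delta'/\delta)(F+\psi)-\psi$, so that $f'=\lambda w'F'$. Put $u:=\delta/\delta'-1$. Then $|u|\le1$, because $\delta$ and $\delta'$ lie in one block. The function $F'$ is chosen so that
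\[
e^{-(F'(y)+\|z-y\|)/\delta'}\,\nu(\mathrm dy)=e^{-\varphi(z)/\delta'}\,q(z,y)^{1+u}\,\PP^*(\mathrm dy).
\]
We apply \eqref{eq:dual} to $F'$ and $\theta'$ with multiplier $1$, then Jensen's inequality, then Lemma~\ref{lem:information}:
\begin{align*}
\rho_{\theta'}(F')&\ge\int\varphi\D\mu-\varepsilon'-\delta'\int\log\Big(\int q(z,\cdot)^{1+u}\D\PP^*\Big)\mu(\mathrm dz)\\
&\ge\int\varphi\D\mu-\varepsilon'-\delta'\log\int q^u\D\pi\\
&\ge\int\varphi\D\mu-\varepsilon'-(\delta-\delta')I-4L^2\frac{(\delta-\delta')^2}{\delta'} .
\end{align*}
Write $s,s',s''$ for the first coordinates in \eqref{eq:coordinates}. Since $b\le\delta'$ and $b\le\delta$, the last term is at most $4\delta L^2(s-s')^2$ in absolute value. Moreover,
\[
4\delta L^2\le4\delta\cdot\frac2\delta\cdot\big(2+d\log(5/\delta)\big)\le\Gamma .
\]
The same estimates hold for $\theta''$. Multiply them by $\lambda w'$ and $\lambda w''$ and add. The terms with $I$ cancel, and $w'(s-s')^2+w''(s-s'')^2=w's'^2+w''s''^2-s^2$. Therefore
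\begin{align*}
\rho_{\theta'}(f')+\rho_{\theta''}(f'')
&\ge\lambda\Big(\int\varphi\D\mu-\varepsilon\Big)-\lambda\big(w'e(\theta')+w''e(\theta'')-e(\theta)\big)\\
&\ge\rho_\theta(f)-\Delta-\lambda\Delta\ \ge\ \rho_\theta(f)-G\Delta .
\end{align*}
The identity $f'+f''=f$ follows from $w'\delta'+w''\delta''=\delta$. Finally, $f'=\alpha f+\lambda(\alpha-w')\psi$ with $\alpha=w'\delta'/\delta\in[0,1]$. Hence $\osc f'\le H+\lambda\le G$, and likewise for $f''$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Fix $u\in[0,1]$ and let $Z:=\{\theta:D_p(\theta)\le u\}$. We show that $p(Z)\le6Ku$.

\emph{Step 1: a supporting line for each $\theta\in Z$.} Suppose that $\theta\in Z$ has $\delta>0$. As $\sigma$ increases, $S^-(\theta,\sigma)$ shrinks to the empty set. As $\sigma$ decreases, so does $S^+(\theta,\sigma)$. If $p(S^-(\theta,\sigma))\le u$ for all $\sigma$, choose $\sigma_\theta$ such that $S^+(\theta,\sigma_\theta)$ is empty. Otherwise, let $\sigma_\theta$ be the largest $\sigma$ with $p(S^-(\theta,\sigma))>u$. It exists because $\Theta$ is finite and the sets are defined by closed inequalities. In that case $D_p(\theta)\le u$ forces $p(S^+(\theta,\sigma_\theta))\le u$.

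Let $N(\theta)$ be the union of $S^0(\theta)$ and the set of $\theta'$ in the block of $\theta$ with $s(\theta')\ne s(\theta)$ and
\[
e(\theta')<e(\theta)+\Delta+\sigma_\theta\big(s(\theta')-s(\theta)\big).
\]
The points of the latter set that lie to the left of $\theta$ all belong to $S^-(\theta,\sigma)$ for some $\sigma>\sigma_\theta$. Those to the right belong to $S^+(\theta,\sigma_\theta)$. Hence $p(N(\theta))\le3u$. For $\delta=0$, put $N(\theta):=S^0(\theta)$.

\emph{Step 2: greedy selection.} For non-empty $Z'\subseteq Z$,
\[
\sum_{\theta\in Z'}p(\theta)\,p(\{\theta'\in Z':\theta\in N(\theta')\})=\sum_{\theta'\in Z'}p(\theta')\,p(N(\theta')\cap Z')\le3u\,p(Z').
\]
So there is $\theta\in Z'$ for which $\{\theta'\in Z':\theta\in N(\theta')\}$ has mass at most $3u$. Select $\theta$, and delete this set and $N(\theta)$ from $Z'$. Start from $Z$ and repeat until nothing is left. Each round deletes mass at most $6u$, and distinct selected points satisfy $\theta\notin N(\theta')$. It remains to show that each block contains at most $K/J$ selected points.

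\emph{Step 3: counting.} Of two pairs with the same $\delta$, the one with smaller radius belongs to the set $S^0$ of the other. So the selected points have distinct values of $\delta$, and the block $\delta=0$ contains at most one of them. In another block, list the selected points as $\theta_1,\dots,\theta_n$, with coordinates $(s_i,e_i)$ and $s_1<\dots<s_n$. Put $\ell_i:=s_{i+1}-s_i$.

Since $\theta_{i+1}\notin S^0(\theta_i)$, we have $\varepsilon_{i+1}>\varepsilon_i+\Delta$, and so $n\le1+1/\Delta$. Since $\theta_i\notin S^0(\theta_{i+1})$, we have $\varepsilon_{i+1}<\varepsilon_is_{i+1}/s_i\le\varepsilon_i+\ell_i$. The chord slopes therefore satisfy
\[
c_i:=\frac{e_{i+1}-e_i}{\ell_i}=\frac{\varepsilon_{i+1}-\varepsilon_i}{\ell_i}+\Gamma(s_i+s_{i+1})\in[2\Gamma,\,1+4\Gamma].
\]
For $2\le i\le n-1$, neither $\theta_{i-1}$ nor $\theta_{i+1}$ belongs to $N(\theta_i)$. This gives $c_{i-1}\le\sigma_{\theta_i}$ and $c_i\ge\sigma_{\theta_i}+\Delta/\ell_i$. Summing, $\sum_{i=2}^{n-1}\Delta/\ell_i\le1+2\Gamma$. As $\sum_i\ell_i\le1$, the Cauchy--Schwarz inequality yields $n\le2+\sqrt{(1+2\Gamma)/\Delta}$. Thus $p(Z)\le6Ku$.

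Finally,
\[
\sum_\theta\frac{p(\theta)}{D_p(\theta)+\iota}=\frac1{1+\iota}+\int_0^1\frac{p(\{D_p\le u\})}{(u+\iota)^2}\D u\le1+6K\log(1+1/\iota).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Write $r_t:=r(X_t,a_t,X_{t+1})$ and $\Xi:=1+6K\log(1+1/\iota)$. We use $\langle p,g\rangle$ for $\sum_{\theta'}p(\theta')g(\theta')$.

\emph{Step 1: rounding.} Let $\theta=(\varepsilon,\delta)$ be valid. Round $\varepsilon$ up and $\delta$ down to the grid values, and call the result $\theta^\sharp$. Since $\varepsilon_{\min}$ is non-decreasing, $\theta^\sharp\in\Theta$. By \eqref{eq:compare},
\[
\B_\theta(x,a)\subseteq\B_{\theta^\sharp}(x,a)\subseteq\B_{(\varepsilon+2/T,\delta)}(x,a).
\]
So $\theta^\sharp$ is valid. By Lemma~\ref{lem:basic}(i), the operators $\HH_\theta$ and $\HH_{\theta^\sharp}$ differ by at most $G/T$. With \eqref{eq:tol} and the contraction property, this gives
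\begin{equation}\label{eq:rounding}
(1-\gamma)\|V^*_\theta-V_{\theta^\sharp}\|_\infty\le G/T+\TOL .
\end{equation}

\emph{Step 2: the depth of the pair in use.} We have $\iota=\sqrt{H/(KT)}\le G$. Lemma~\ref{lem:scores}(iii) gives $|g_t|\le1+G/\iota\le2G/\iota$, so that
\begin{equation}\label{eq:small}
\eta|g_t|\le(1-\gamma)/4 .
\end{equation}
Hence $p_{t+1}\ge e^{-(1-\gamma)/2}p_t$ coordinatewise. By the definition of depth, $D_{p_t}\ge e^{-(1-\gamma)(t-k)/2}D_{p_k}$ for $k\le t$.

We decompose according to the last time $k\le t$ at which a pair was drawn. The probability of the value $k$ is $(1-\gamma)\gamma^{t-k}$ for $k\ge1$, and $\gamma^t$ for $k=0$. A pair drawn at time $k$ has conditional law $p_k$, and the later coins are independent of $(p_k,\theta_k)$. Proposition~\ref{prop:depth} and the inequality $\beta:=\gamma e^{(1-\gamma)/2}\le(1+\gamma)/2$ therefore give
\begin{equation}\label{eq:depthbound}
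\E\frac1{D_t+\iota}\le\Big(\beta^t+(1-\gamma)\sum_{k=1}^t\beta^{t-k}\Big)\Xi\le3\,\Xi .
\end{equation}

\emph{Step 3: exponential weights.} By \eqref{eq:small} and $e^v\le1+v+v^2$ for $v\le1$, we have $\log\langle p_t,e^{\eta g_t}\rangle\le\eta\langle p_t,g_t\rangle+\eta^2\langle p_t,g_t^2\rangle$. The left-hand sides sum to at least $\eta\sum_tg_t(\theta^\sharp)-\log|\Theta|$. Thus
\begin{equation}\label{eq:hedge}
\sum_{t<T}g_t(\theta^\sharp)\le\sum_{t<T}\langle p_t,g_t\rangle+\frac{\log|\Theta|}\eta+\eta\sum_{t<T}\langle p_t,g_t^2\rangle .
\end{equation}
Both $D_t$ and the function $h_t$ are determined before $X_{t+1}$ is drawn. Since $\theta^\sharp$ is valid, Lemma~\ref{lem:scores}(i) yields
\begin{equation}\label{eq:valid}
\E g_t(\theta^\sharp)\ge(1-\gamma)\E V_{\theta^\sharp}(X_t).
\end{equation}
By \eqref{eq:tol} and the choice of $a_t$, we have $\rho_{\theta_t}(X_t,a_t;f_t)\ge V_{\theta_t}(X_t)-\TOL$. Let $\overline V_t:=\sum_{\theta'}p_t(\theta')V_{\theta'}(X_t)$. Parts (ii) and (iii) of Lemma~\ref{lem:scores} give
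\begin{align}
\langle p_t,g_t\rangle&\le(1-\gamma)\overline V_t+r_t+\gamma V_{\theta_t}(X_{t+1})-V_{\theta_t}(X_t)+\TOL+G\Delta+\frac{2G\iota}{D_t+\iota},\label{eq:first}\\
\langle p_t,g_t^2\rangle&\le2+\frac{4G^2}{D_t+\iota}.\label{eq:second}
\end{align}

\emph{Step 4: telescoping.} Let $v_t:=\E[V_{\theta_t}(X_t)-(1-\gamma)\overline V_t]$. The resampling rule gives $v_{t+1}=\gamma\E V_{\theta_t}(X_{t+1})\in[0,H]$, and $v_0=\gamma\E\overline V_0\ge0$. Hence the first four terms on the right of \eqref{eq:first} have expectation $\E r_t+v_{t+1}-v_t$. These expectations sum to at most $\sum_t\E r_t+H$.

\emph{Step 5: conclusion.} Take expectations in \eqref{eq:hedge} and insert \eqref{eq:rounding} and \eqref{eq:depthbound}--\eqref{eq:second}. This gives
\[
\Reg_T(\theta)\le\frac{\log|\Theta|}\eta+\big(6G\iota\,\Xi+2\eta+12\eta G^2\Xi\big)T+G\Delta T+G+H+2T\cdot\TOL .
\]
The bracket is at most $62\eta G^2H\,\Xi$, and $\Xi\le7K\log(2+KT)$. With our choice of $\eta$,
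\begin{equation}\label{eq:final}
\Reg_T(\theta)\le55\,G\sqrt{HKT}\,\log\big(|\Theta|(2+KT)\big)+G\Delta T+G+H+2T\cdot\TOL .
\end{equation}
Put $\Lambda:=\log(5T/\delta_0)$ and $\bar d:=\min\{d,T^{1/3}\}$, so that $\Delta=\bar d^{1/5}T^{-2/5}$. If $d\le T^{1/3}$, then $\sqrt{d/\Delta}=\bar d^{2/5}T^{1/5}$. Otherwise $1/\Delta=\bar d^{2/5}T^{1/5}$. Since $J=O(\Lambda)$ and $\Gamma=O(d\Lambda)$, in both cases $K=O(\Lambda^{3/2}\bar d^{2/5}T^{1/5})$. Hence $\sqrt{KT}=O(\Lambda^{3/4}R(d,T))$. Also $|\Theta|=O(T^2\Lambda)$, so the logarithm in \eqref{eq:final} is $O(\Lambda)$. All implied constants are absolute, and the theorem follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $m:=1$ if $d\le2$, and $m:=\lfloor\min\{d-2,T^{1/3}\}\rfloor$ otherwise. Set
\[
n:=\lceil18\,m^{2/5}T^{1/5}\rceil,\qquad\zeta:=c_0m/n^2,
\]
where $c_0\le1/96$ is an absolute constant chosen below. Since $T\ge m^3$, we have $n\ge18m$. Also $\zeta\le1/96$ and $T\zeta^2/n\le c_0^2\le1/80$. As $m\ge\min\{d,T^{1/3}\}/3$, the product $T\zeta$ is at least an absolute constant times $R(d,T)$. It therefore suffices to construct the objects in Lemma~\ref{lem:bandit}.

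\medskip\noindent\textbf{The case $d\le2$.} Let $\nu$ be uniform on $\{1/2,1\}$. Let $P_0$ and $P_1$ be the point masses at $1/2$ and $1$, and let $\chi$ be the indicator of the point $1$. Put $\delta_j:=1/2+j/(2n)$. Since $\kl(5/8,1/2)<1/8$ and $\kl(7/8,1/2)>1/4$, there is $p_j\in[5/8,7/8]$ with $\kl(p_j,1/2)=\delta_j/4$. Let $\mu_j$ be the point mass at
\[
z_j:=p_j/2-1/4+\delta_j^2/8\in(0,1/2),
\]
and let $\X:=\{z_1,\dots,z_n,1/2,1\}$. For $\delta>0$, only the measures $P_p$ are at finite distance from $\mu_i$, and
\[
W_\delta(\mu_i,P_p)=\frac12-z_i+\frac p2+\delta\kl(p,1/2),\qquad
W_\delta(\mu_i,P_{p_i})=\frac34+\frac{\delta^2}8-\frac{(\delta-\delta_i)^2}8 .
\]
For $\delta\le1$, the derivative in $p$ is at least $1/2$ on $[1/2,1)$ and at most $3$ on $[1/2,7/8]$.

Set $\varepsilon_j:=W_{\delta_j}(\mu_j,P_{p_j-\zeta})$. Condition (ii) follows from monotonicity in $p$. Condition (i) holds because $(\delta_i-\delta_j)^2/8\ge1/(32n^2)\ge3\zeta$ for $i\ne j$. Finally, $\varepsilon_j\le1$, and for every $i$,
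\[
\varepsilon_j\ge W_{\delta_j}(\mu_i,P_{p_i-\zeta})\ge W_{\delta_j}(\mu_i,P_{1/2})+1/20 .
\]
So the pairs $(\varepsilon_j,\delta_j)$ are admissible.

\medskip\noindent\textbf{The case $d\ge3$.}

\emph{Step 1: the state space.} Let $\mathcal C\subseteq\{0,1\}^m$ be a maximal linear code whose non-zero words have weight at least $m/4$. By maximality, every word is at Hamming distance less than $m/4$ from $\mathcal C$. Hoeffding's inequality then gives the Gilbert--Varshamov bound $N:=|\mathcal C|\ge e^{m/8}$. In particular, $N\ge2$.

For $\omega\in\mathcal C$ and $v\in[1/8,1/4]$, define points of $\R^{m+2}\subseteq\R^d$ by
\[
y_\omega^\pm:=\Big(\frac{\omega}{2\sqrt m},\ \pm\frac18,\ 0\Big),\qquad
z_\omega^v:=\Big(\frac{\omega}{2\sqrt m},\ 0,\ \sqrt{v^2-1/64}\Big).
\]
Any two of these points are at distance at most $1$. With $|\cdot|$ the Hamming weight and addition modulo $2$,
\[
\|z^v_\omega-y^\pm_{\omega'}\|=c_{\omega+\omega'}(v),\qquad\text{where }c_\omega(v):=\sqrt{v^2+|\omega|/(4m)} .
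\]
For the zero word this equals $v$. For $\omega\ne0$, we have $c_\omega\in[1/4,1]$ and $c_\omega-v\in[1/10,1/2]$.

Let $P_0$, $P_1$ and $\mu^v$ be uniform on $\{y^-_\omega\}$, $\{y^+_\omega\}$ and $\{z^v_\omega\}$ respectively. Let $\chi$ be the indicator of $\{y_\omega^+\}$, and take the prior $\nu:=P_{p_*}$ with $p_*:=e^{-20m}$. Put $v_j:=1/8+j/(8n)$ and $\mu_j:=\mu^{v_j}$. The state space consists of the points $y_\omega^\pm$ and $z_\omega^{v_j}$.

\emph{Step 2: the Sinkhorn distance.} For $\tau>0$, let
\[
\Phi(v,\tau):=-\log\Big(\frac1N\sum_{\omega\in\mathcal C}e^{-\tau c_\omega(v)}\Big).
\]
We claim that, for all $\PP$,
\begin{equation}\label{eq:codeW}
W_{1/\tau}(\mu^v,\PP)\ge\frac1\tau\Big[\Phi(v,\tau)+\kl\Big(\int\chi\D\PP,\ p_*\Big)\Big],\qquad\text{with equality if }\PP=P_p .
\end{equation}
Indeed, by linearity of the code, $\pi_0:=e^{\Phi-\tau\|z-y\|}\,\mu^v\otimes\nu$ is a probability measure. Under $\pi_0$, both codewords are uniform, and $\chi(y)$ is independent of them with mean $p_*$. The objective in $W_{1/\tau}$ of a coupling $\pi$ equals $[\Phi+\KL(\pi\,|\,\pi_0)]/\tau$. The data processing inequality gives the lower bound. Changing the mean of $\chi(y)$ in $\pi_0$ to $p$ gives a coupling of $\mu^v$ and $P_p$ that attains it.

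\emph{Step 3: the mixed derivative.} Let $q_\omega$ be the probability vector proportional to $e^{-\tau c_\omega}$, and let
\[
Z(v,\tau):=\sum_{\omega\ne0}e^{-\tau(c_\omega-v)},
\]
so that the zero word has probability $1/(1+Z)$. We have $\partial_\tau\Phi=\sum_\omega q_\omega c_\omega$ and $\partial_vc_\omega=v/c_\omega$. Hence
\begin{equation}\label{eq:mixed}
\partial_v\partial_\tau\Phi=\sum_\omega q_\omega\frac v{c_\omega}+\frac\tau2\sum_{\omega,\omega'}q_\omega q_{\omega'}\frac{v\,(c_\omega-c_{\omega'})^2}{c_\omega c_{\omega'}}\ \ge\ \frac\tau{100}\cdot\frac Z{(1+Z)^2}>0 ,
\end{equation}
where we kept only the terms in which $\omega$ or $\omega'$ is zero.

Define $\tau(v)$ by $Z(v,\tau(v))=1/3$. From $(N-1)e^{-\tau/2}\le Z\le(N-1)e^{-\tau/10}$ and $\max\{2,e^{m/8}\}\le N\le2^m$, we get
\[
m/4\le\tau(v)\le18m .
\]
Since $\partial_v(c_\omega-v)=-(c_\omega-v)/c_\omega$, implicit differentiation shows that $\tau'/\tau$ is a weighted average of the numbers $1/c_\omega$, $\omega\ne0$. So $\tau\le\tau'\le4\tau$. With $\tau_j:=\tau(v_j)$, it follows that
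\[
\frac m{32n}\le\tau_{j+1}-\tau_j\le\frac{9m}n\le\frac12 .
\]
On the rectangle $[v_j,v_{j+1}]\times[\tau_j,\tau_{j+1}]$, we have $|\partial_v\log Z|\le18m$ and $|\partial_\tau\log Z|\le1/2$. Hence $|\log(3Z)|\le3/8$ there, so $Z\in[1/5,1/2]$. By \eqref{eq:mixed}, $\partial_v\partial_\tau\Phi\ge m/3200$ on each of these rectangles.

\emph{Step 4: the numbers $p_j$.} Let $\bar\tau_j:=(\tau_j+\tau_{j+1})/2$. Define
\[
k_1:=10m,\qquad k_{j+1}:=k_j+\Phi(v_j,\bar\tau_j)-\Phi(v_{j+1},\bar\tau_j),\qquad\Phi_j(\tau):=\Phi(v_j,\tau)+k_j .
\]
The function $\Phi_{j+1}-\Phi_j$ vanishes at $\bar\tau_j$, and by \eqref{eq:mixed} it is increasing on $(0,\infty)$. By Step~3, it is at least $c_1m^2/n^2$ at $\tau_{j+1}$ and at most $-c_1m^2/n^2$ at $\tau_j$, where $c_1:=1/(3200\cdot8\cdot64)$. Summing consecutive differences gives
\begin{equation}\label{eq:margin}
\Phi_j(\tau_j)\ge\Phi_i(\tau_j)+c_1m^2/n^2\qquad\text{for all }i\ne j .
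\end{equation}
Since $0\le\partial_v\Phi\le\tau$, we have $|k_j-k_1|\le18m/8$, so $k_j\in[7m,13m]$. Moreover, $|\kl(p,p_*)-20mp|\le1$ for all $p$. So there are $p_j\in[1/4,3/4]$ with $\kl(p_j,p_*)=k_j$. By \eqref{eq:codeW}, $W_{1/\tau}(\mu_i,P_{p_i})=\Phi_i(\tau)/\tau$.

\emph{Step 5: the pairs.} Set $\delta_j:=1/\tau_j$ and $\varepsilon_j:=W_{\delta_j}(\mu_j,P_{p_j-\zeta})$, and choose $c_0:=c_1/22$. The function $\kl(\cdot,p_*)$ is increasing on $[p_*,1]$, so \eqref{eq:codeW} gives condition (ii). Its derivative is at most $22m$ on $[1/8,3/4]$. Hence $\tau_j\varepsilon_j\ge\Phi_j(\tau_j)-22m\zeta$, and \eqref{eq:margin} gives condition (i).

By \eqref{eq:codeW}, $\inf_\PP W_{\delta_j}(\mu_i,\PP)=\Phi(v_i,\tau_j)/\tau_j$. Together with (i), this shows
\[
\varepsilon_j-\varepsilon_{\min}(\delta_j)\ge\frac{\kl(1/8,p_*)}{18m}\ge\frac1{18}.
\]
Also $\varepsilon_j\le1+13m/\tau_j\le53$ and $1/(18m)\le\delta_j\le4$. Now multiply all points and all $\varepsilon_j,\delta_j$ by $1/60$. Sinkhorn distances are multiplied by the same factor, so (i) and (ii) persist. The new pairs have radius at most $1$, margin at least $1/1080$, and $\delta_j\in[1/(1080m),1]$. They are therefore admissible, and Lemma~\ref{lem:bandit} completes the proof.
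\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:returns}]
Let $\X=\{0,1\}$, and let every reference measure be the point mass at $0$. Choose distinct $u_1,\dots,u_{2T}\in[1/2,1]$, and set
\[
r(x,i,y):=\frac34-\frac y2+\frac{u_i(2y-u_i)}8 .
\]
This reward is decreasing in $y$. Its worst-case mean over the Wasserstein ball of radius $\varepsilon\le1$ is $3/4-\varepsilon/2+(\varepsilon^2-(\varepsilon-u_i)^2)/8$. So action $i$ is the unique greedy action for the pair $(u_i,0)$.

In environment $j$, action $j$ leads to state $0$ and earns at least $5/8$. All other actions lead to state $1$ and earn at most $3/8$. Consider also the environment in which every action leads to $1$. There the agent tries at most $T$ of the $2T$ actions, so some $j$ is never tried with probability at least $1/2$. The same is true in environment $j$, because the two environments agree until $j$ is tried. On this event the agent loses at least $T/4$ relative to the constant action $j$, and it never gains relative to that action.
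\end{proof}

\end{document}
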